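\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\oH}{\overline{H}}

\title{Local differential privacy in Cox regression:\\ censoring sets the cost of private failure indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the minimax risk of Cox regression with $n$ individuals and $d$ covariates under $\alpha$-local differential privacy. When only the failure indicators are private, the rate depends on the censoring model, which plays no role without privacy. It is $d/n$ for a known censoring law, $d/n+1/(n\alpha+\sqrt n)$ for an unknown law that does not involve the covariates, $\min\{d/(n\alpha^2),\sqrt{d/n}+1/(n\alpha^2)\}$ for proportional hazards censoring, and $d/(n\alpha^2)$ in general. In the last case, a non-interactive mechanism hides the observation times as well at the same rate. When whole records are private, interactive mechanisms reach $d^2/(n\alpha^2)$, whereas covariate-dependent censoring forces non-interactive ones to use a sample of superpolynomial size in $d$.
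\end{abstract}

\smallskip
\noindent{\bf Key Words:} Cox model; local differential privacy; right-censoring; minimax rates; interactivity.

\section{Introduction}

A survival record has three parts: an observation time, an indicator telling whether this time is a failure, and covariates. Each part can be sensitive, and a registry that shares its records must decide which ones to protect. Differential privacy \cite{DR14} makes the statistical cost of that decision measurable.

In the local model no curator is trusted. Split the $i$-th record into a public part and a private part $W_i$. Let $\Omega$ collect the $n$ public parts and a random seed independent of the data. Individual $i$ releases $Z_i$, drawn from a Markov kernel $Q_i$ on a standard Borel space. The mechanism is $\alpha$-locally differentially private if
\begin{equation}\label{eq:ldp}
Q_i(A\,|\,w,\Omega,Z_1,\dots,Z_{i-1})\le e^\alpha\,Q_i(A\,|\,w',\Omega,Z_1,\dots,Z_{i-1})
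\end{equation}
for all events $A$, all values $w,w'$ of the private part and all values of the other arguments. It is non-interactive if $Q_i$ ignores $Z_1,\dots,Z_{i-1}$. For $\alpha\le1$, the usual effect of \eqref{eq:ldp} is to reduce the sample size from $n$ to at most $n\alpha^2$ \cite{DJW18}.

Eg\'ea and Escobar-Bach \cite{EE23} proposed to protect the failure indicator alone, and studied the minimax rate of the conditional cumulative hazard. They keep the times public in order to retain efficiency and independent censoring, and argue that the times are of little use without the indicators. Xiong, Chen and Fan \cite{XCF26} perturb the times too, and estimate a marginal survival function by deconvolution at a rate slower than $n^{-1/2}$. Hung and Yu \cite{HY25} obtain minimax rates for Cox regression \cite{Cox72} under federated privacy, up to logarithms, with private or public covariates. Their main upper bound requires each server to hold at least logarithmically many records, which excludes the local model. Outside privacy, Cox regression with partly missing indicators has a classical asymptotic theory \cite{GR95,GLY07}. With covariate-free censoring, the observation time follows an additive--multiplicative model of the type studied in \cite{MS02}, so it is essentially known that a fixed non-zero coefficient can be estimated from the times. That model degenerates at the zero coefficient, and the minimax rate is decided near this point.

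In this paper we ask what is gained by leaving the times public, and answer the question for the Cox model. The answer depends on the censoring mechanism, which the partial likelihood allows one to ignore when there is no privacy. If censoring does not involve the covariates, private indicators cost one additive term that is free of the dimension. Its effective sample size is $n\alpha$ rather than $n\alpha^2$, and it is at most $n^{-1/2}$ even when the indicators are never released. If censoring has proportional hazards, a different rate appears. If censoring is unrestricted, publishing the times does not improve the rate at all. For fully private records, censoring decides whether a database can be released without interaction. To our knowledge, none of these phenomena has been established before.

Several tools come from elsewhere. Our pilot estimator adapts the moment tensor analysis of Gaussian mixtures in \cite{DWYZ23}. The results for proportional hazards censoring have analogues for partly labelled mixtures \cite{CC95,TYSY23}. Factorizing a pairwise statistic under local privacy is the method of \cite{GKKMS23}, and the use of Kashin representations comes from \cite{FGV17}. The non-interactive lower bound uses the hidden direction technique of \cite{DKS17}; see \cite{DF20} for the need for interaction in distribution-free learning.

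\section{Model}

\subsection{Notations and estimators}\label{sec:est}

Let $T$ be the survival time, $C$ the censoring time and $X\in\R^d$ the covariate vector. The study ends at time $1$. The records are $n$ independent copies of $(Y,\delta,X)$, where $Y=T\wedge C\wedge1$ and $\delta=\ind\{T\le C,\,T<1\}$. We put $S=\ind\{Y=1\}$ and $\oH(t|x)=\P(Y\ge t|X=x)$. The conditional cumulative hazards of $T$ and $C$ are $\Lambda_T$ and $\Lambda_C$, and the Cox model reads
\[
\Lambda_T(t|x)=\Lambda_0(t)e^{\beta^\top x},\quad t\in[0,1],\qquad L:=\Lambda_0(1).
\]
Fix $B\ge25$ and an integer $K\ge1$. Among the laws that satisfy the assumptions of Section \ref{sec:ass}, we distinguish four nested classes:
\begin{itemize}
\item $\cP_0$ (known censoring): $\Lambda_C(t|x)=t$;
\item $\cP_1$ (covariate-free censoring): $\Lambda_C(t|x)=\Lambda_C(t)$;
\item $\cP_2$ (proportional hazards censoring): $\Lambda_C(t|x)=\sum_{k=1}^K\Gamma_k(t)e^{\gamma_k^\top x}$, where the $\Gamma_k$ are cumulative hazards, $\Gamma_k(1)\le B$ and $\|\gamma_k\|\le B$;
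\item $\cP_3$: no restriction on $\Lambda_C$.
\end{itemize}
The class $\cP_2$ covers competing causes of death that each follow a Cox model. We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors, $\|\cdot\|_q$ for the norm of $L^q(\P_X)$, $\Pi_V$ for the projection on $V$, and $\clip$ for the projection on $[1/B,B]$.

Our estimators rest on two constructions. The first compares two independent records. For functions $\varphi,\psi$ on $\R^d$ and a weight $w:\R^d\to\{0,1\}$, let
\[
\cB(\varphi,\psi)=\E\big[\delta_1\ind\{Y_1<Y_2\}\varphi(X_1)\psi(X_2)\big],\qquad
\cL_w(\theta)=\cB\big(we^{-\theta^\top x/2},\,we^{\theta^\top x/2}\big).
\]
The contrast $\cL_w$ is convex and minimal at $\beta$ whatever the censoring (Lemma \ref{lem:contrast}). We minimize it by gradient descent.

The second construction uses no indicator. Let $[\theta]$ be the unit mass at $\theta$. On $\cP_2$,
\begin{equation}\label{eq:mix}
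\E[S|X=x]=f_\mu(x):=\exp\Big(-\int e^{\theta^\top x}d\mu(\theta)\Big),\qquad \mu=L[\beta]+\sum_{k=1}^K\Gamma_k(1)[\gamma_k].
\end{equation}
Define $m_j(\mu)=\int\theta^{\otimes j}d\mu$ and $\rho(\mu,\nu)^2=\sum_{j=0}^{2K+1}\|m_j(\mu-\nu)\|^2$. Let $\mathcal M$ be the set of measures $\mu$ that arise in the class under study, and let $\mathcal N$ be a maximal $\sqrt{d/n}$-separated subset of $(\mathcal M,\rho)$. Split the sample into halves $I_1$ and $I_2$. The pilot estimator is
\[
\wh\mu\in\operatorname*{argmin}_{\nu\in\mathcal N}\sum_{i\in I_1}(S_i-f_\nu(X_i))^2 .
\]

On $\cP_1$ we have $\mu=L[\beta]+L_C[0]$, with $L_C=\Lambda_C(1)$. We use the coordinates
\[
A=L+L_C,\qquad m=L\beta,\qquad\kappa=1/L,
\]
so that $\beta=\kappa m$. Let $\wh A,\wh m,\wh\kappa$ be those of $\wh\mu$, and $\wh r=\|\wh m\|$. Only the scale $\kappa$ is hard to estimate, and we estimate it again on $I_2$. Set $\wh\beta=0$ if $\wh r=0$, and otherwise
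\begin{equation}\label{eq:betahat}
\wh\beta=\wt\kappa\,\wh m,\qquad
\wt\kappa=\begin{cases}\clip\big(\wh\kappa-2e^{\wh A}\,\wh\xi/\wh r^{\,2}\big)&\text{if }\wh r^{\,2}\ge\alpha,\\[2pt] 1/\clip\big(\wh A-\wt L_C\big)&\text{if }\wh r^{\,2}<\alpha.\end{cases}
\end{equation}
Here $\wh\xi$ is the last coefficient in the least squares regression of $S_i-f_{\wh\mu}(X_i)$ on $(1,X_i,(\wh m^\top X_i/\wh r)^2)$ over $I_2$, and is $0$ if that coefficient is not unique. The statistic $\wt L_C$ is a Nelson--Aalen estimator for the censoring time:
\[
\wt L_C=\sum_{i\in I_2}\frac{(1-\wt\delta_i)(1-S_i)}{R(Y_i)\vee(|I_2|/2B)},\qquad R(t)=\sum_{i\in I_2}\ind\{Y_i\ge t\},
\]
where $\wt\delta_i$ is the private surrogate of $\delta_i$ defined in Section \ref{sec:ldp}.

\subsection{Assumptions}\label{sec:ass}

\begin{itemize}
\item $(\mathcal H)$: given $X$, the times $T,C\in(0,\infty]$ are independent, with distribution functions continuous on $[0,1]$, and
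\begin{itemize}
\item[$(\mathcal H.1)$] the Cox model holds with $\|\beta\|\le B$ and $1/B\le L\le B$;
\item[$(\mathcal H.2)$] $\P(Y=1)\ge1/B$;
\item[$(\mathcal H.3)$] $Y$ has a conditional density $g(\cdot|X)$ on $[0,1)$, with $\E\int_0^1g(t|X)^2dt\le B$.
\end{itemize}
\item $(\mathcal H_X)$: $\E X=0$ and $\E XX^\top=I_d$. For some constant $D$, we have $\E e^{u^\top X}\le e^{D\|u\|^2}$ for all $u$. For every subspace $V$ with $1\le\dim V\le2K+2$, the vector $\Pi_VX$ has a density on $V$ that is at most $D$ everywhere and at least $1/D$ on the centred ball of radius $1/D$.
\end{itemize}
No smoothness in time is required. Condition $(\mathcal H.3)$ is only used when the times are private. Condition $(\mathcal H_X)$ holds, with $D$ independent of $d$, for the standard Gaussian law and for the uniform law on $[-\sqrt3,\sqrt3]^d$, because their marginals are isotropic and log-concave \cite[Theorem 5.14]{LV07}.

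Throughout, $n\ge d$, $0\le\alpha\le1$ and $1/0=\infty$. The law of $X$ is any fixed law satisfying $(\mathcal H_X)$. The estimators do not use it, except in the last claim of Theorem \ref{thm:ni}. The positive constants $\cc,\CC$, and those implied by $\lesssim$ and $\asymp$, may change from line to line and depend only on $B,D,K$.

\section{Local differential privacy}\label{sec:ldp}

We use one mechanism for each choice of the private part. Below, $\mathcal E_i$ and $\mathcal E_i'$ are independent standard Laplace variables.

\medskip\noindent\textbf{(M1) Private indicator.} As in \cite{EE23}, release $Z_i=\delta_i+\mathcal E_i/\alpha$. We only use
\[
\wt\delta_i=\frac12+\frac{\mathrm{sign}(Z_i-1/2)}{2(1-e^{-\alpha/2})},
\]
which has mean $\delta_i$ given the records and satisfies $|\wt\delta_i|\le2/\alpha$.

\medskip\noindent\textbf{(M2) Private time and indicator.} Let $\omega_k=(k-\frac12)\pi$ and
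\[
a_0=\delta,\quad b_0=S,\qquad a_k=\delta\cos(\omega_kY),\quad b_k=(1-S)\sin(\omega_kY)\quad(k\ge1).
\]
Individual $i$ draws $k_i\ge0$ independently of the data, with $\P(k_i=k)=\pi_k\propto(k+1)^{-3/2}$, and releases
\[
Z_i=\big(k_i,\ a_{k_i}(Y_i,\delta_i)+4\mathcal E_i/\alpha,\ b_{k_i}(Y_i)+4\mathcal E_i'/\alpha\big).
\]
This channel involves neither the covariates, nor $n$, nor any tuning parameter.

\medskip\noindent\textbf{(M3) Private record.} Given $\varphi,\psi:\R^d\to[-1,1]$, apply (M2) with $\varphi(X)a_k$ and $\psi(X)b_k$ in place of $a_k$ and $b_k$.

\medskip\noindent When $\alpha=0$, nothing is released beyond the public parts.

\begin{lem}\label{lem:privacy}
The mechanisms (M1), (M2) and (M3) satisfy \eqref{eq:ldp} with private parts $\delta$, $(Y,\delta)$ and $(Y,\delta,X)$ respectively.
\end{lem}

\noindent Although $\cB$ involves the order of two times, hiding the times does not slow down its estimation.

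\begin{lem}\label{lem:form}
On $\cP_3$, the releases of $N\ge0$ individuals under (M1) or (M2) yield an estimator of $\cB(\varphi,\psi)$ with mean squared error $\lesssim\|\varphi\|_2^2\|\psi\|_2^2/(1+N\alpha^2)$. The same holds with supremum norms under (M3), applied to $\varphi/\|\varphi\|_\infty$ and $\psi/\|\psi\|_\infty$.
\end{lem}

\section{Risk optimization}

\textbf{Minimax risk}: for a private part $W$ and a class $\cP$, let
\[
\cR^{W}(\cP)=\inf_Q\inf_{\wt\beta}\sup_{P\in\cP}\E\|\wt\beta-\beta\|^2 .
\]
The infima run over all mechanisms satisfying \eqref{eq:ldp} and all estimators based on $(\Omega,Z_1,\dots,Z_n)$.

\begin{theorem}\label{thm:main}
The minimax risks have the following orders.
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|c|c|c}
&\cR^{\delta}&\cR^{(Y,\delta)}&\cR^{(Y,\delta,X)}\\\hline
\cP_0&\dfrac dn&1\wedge\dfrac d{n\alpha^2}&1\wedge\dfrac{d^2}{n\alpha^2}\\
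\cP_1&\dfrac dn+\dfrac1{n\alpha+\sqrt n}&1\wedge\dfrac d{n\alpha^2}&1\wedge\dfrac{d^2}{n\alpha^2}\\
\cP_2&1\wedge\dfrac d{n\alpha^2}\wedge\Big(\sqrt{\dfrac dn}+\dfrac1{n\alpha^2}\Big)&1\wedge\dfrac d{n\alpha^2}&1\wedge\dfrac{d^2}{n\alpha^2}\\
\cP_3&\dfrac d{n\alpha^2}&1\wedge\dfrac d{n\alpha^2}&1\wedge\dfrac{d^2}{n\alpha^2}
\end{array}
\]
The lower bound on $\cR^\delta(\cP_3)$ assumes $\alpha>0$ and $n\alpha^2\ge d\log(e/\alpha)$. All other bounds hold for every $n\ge d$ and $\alpha\in[0,1]$. The first two columns are attained by the non-interactive mechanisms (M1) and (M2).
\end{theorem}

\noindent The first column is the main result. Without privacy, all four classes have rate $d/n$. On $\cP_1$, private indicators leave this rate unchanged as soon as $d\ge\min(1/\alpha,\sqrt n)$, and $\beta$ is uniformly estimable at $\alpha=0$. On $\cP_3$, where censoring is only assumed conditionally independent as in \cite{EE23}, the first two columns agree. The next result locates the hard parameters.

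\begin{theorem}\label{thm:local}
There is a constant $r_0>0$ with the following properties.
\begin{itemize}
\item[(i)] For $\sqrt{d/n}\le r\le r_0$, let $\cP_1(r)$ be the part of $\cP_1$ where $r\le\|\beta\|\le2r$. Then
\[
\cR^\delta(\cP_1(r))\asymp\frac dn+\frac{r^2}{1+n\alpha^2+nr^4}.
\]
\item[(ii)] Let $K=1$ and $0<\Delta\le r_0$. Let $\cP_2(\Delta)$ be the part of $\cP_2$ where $\Gamma_1(1)\ge1/B$ and $\|\beta-\gamma_1\|\ge\Delta$. With constants that also depend on $\Delta$,
\[
\frac dn+e^{-\CC n\alpha^2}\lesssim\cR^\delta(\cP_2(\Delta))\lesssim\frac dn+e^{-\cc n\alpha^2}.
\]
\end{itemize}
\end{theorem}

\noindent Part (i) explains the sample size $n\alpha$. The public times reveal $m=L\beta$ through the slope of $f_\mu$. The scale $\kappa$ receives information $nr^4$ from the curvature of $f_\mu$ and $n\alpha^2$ from the indicators, and an error in $\kappa$ is multiplied by $r$. The two sources balance at $r=\sqrt\alpha$. In part (ii), the times reveal the pair $\{\beta,\gamma_1\}$, and the indicators only have to tell which element is $\beta$.

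Our mechanism for the last column of Theorem \ref{thm:main} is interactive. Let $\cR^{\mathrm{NI}}$ be defined as $\cR^{(Y,\delta,X)}$, but with non-interactive mechanisms only.

\begin{theorem}\label{thm:ni}
Let $X$ be standard Gaussian, $d\ge2$ and $n\alpha^2=d^\tau$. There is a constant $\tau_0$ such that, for $\tau\ge\tau_0$,
\[
e^{-\CC\tau\log(\tau\wedge d)}\le\cR^{\mathrm{NI}}(\cP_3)\le e^{-\cc\tau\log(\tau\wedge d)}.
\]
In contrast, $\cR^{\mathrm{NI}}(\cP_1)\lesssim d^2/(n\alpha^2)+(n\alpha^2)^{-2/3}$ for every $\tau$.
\end{theorem}

\noindent A fully private database released without interaction therefore allows consistent estimation on $\cP_1$ exactly when $n\alpha^2/d^2\to\infty$. On $\cP_3$ it does so exactly when $\log(n\alpha^2)/\log d\to\infty$. We do not claim that the term $(n\alpha^2)^{-2/3}$ is sharp.

\bigskip\noindent\textbf{Estimator's risk}: the upper bounds rest on the following guarantees.

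\begin{theorem}\label{thm:upper}\leavevmode
\begin{itemize}
\item[(i)] On $\cP_1$ and under (M1), the estimator \eqref{eq:betahat} satisfies
\[
\E\|\wh\beta-\beta\|^2\lesssim\frac dn+\frac{\|\beta\|^2}{1+n\alpha^2+n\|\beta\|^4}.
\]
\item[(ii)] Let $V$ be a subspace of $\R^d$. On $\cP_3$ and under (M1) or (M2), $O(\log n)$ projected gradient steps give an estimator with risk $\lesssim\dim V/(1+n\alpha^2)+\dist(\beta,V)^2$.
\item[(iii)] On $\cP_3$, using (M3) in $O(\log n)$ rounds gives an estimator with risk $\lesssim d^2/(1+n\alpha^2)$.
\end{itemize}
\end{theorem}

\noindent These results have some limits. Each estimator is built for a given censoring class. The pilot $\wh\mu$ searches a finite but large set, and we make no claim about its computational cost. Finally, $(\mathcal H_X)$ excludes discrete covariates. Some such restriction is necessary: with a single binary covariate, $\cR^\delta(\cP_1)\gtrsim1\wedge(n\alpha^2)^{-1}$, as shown in Section \ref{sec:lower}.

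\section{Proof}

\noindent\textbf{Proof of Lemma \ref{lem:privacy}}: a shift of size $s$ changes a Laplace density of scale $\sigma$ by a factor of at most $e^{s/\sigma}$. In (M1), $s\le1$ and $\sigma=1/\alpha$. In (M2) and (M3), the index is independent of the record, and each of the two other coordinates has $s\le2$ and $\sigma=4/\alpha$.\hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:form}}: normalize the relevant norms to $1$. In all cases $\|\varphi\|_2,\|\psi\|_2\le1$, so $|\cB(\varphi,\psi)|\le1$. If $N\alpha^2<2$, the estimator $0$ suffices, so let $N\alpha^2\ge2$. Under (M1), average $\wt\delta_1\ind\{Y_1<Y_2\}\varphi(X_1)\psi(X_2)$ over disjoint pairs. Each term is unbiased, with second moment at most $4/\alpha^2$.

For (M2) and (M3), put $u_k=\E[\varphi(X)a_k]$, $v_k=\E[\psi(X)b_k]$, $c_0=1$ and $c_k=2/\omega_k$ for $k\ge1$. On $[0,1)$, the signed measures $\E[\varphi(X)\delta\ind\{Y\in\cdot\}]$ and $\E[\psi(X)\ind\{Y\in\cdot\}]$ have densities with squared $L^2$ norm at most $B$, by $(\mathcal H.3)$ and the Cauchy--Schwarz inequality. Both $(\sqrt2\cos\omega_kt)_{k\ge1}$ and $(\sqrt2\sin\omega_kt)_{k\ge1}$ are orthonormal bases of $L^2[0,1]$. Hence $\sum_k(u_k^2+v_k^2)\lesssim1$. Integrating the cosine expansion of the first density gives
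\[
\E[\varphi(X)\delta\ind\{Y<t\}]=\sum_{k\ge1}c_ku_k\sin(\omega_kt),
\]
uniformly in $t\in[0,1]$. We take $t=Y_2$ and treat the event $\{Y_2=1\}$ separately, which yields
\[
\cB(\varphi,\psi)=\sum_{k\ge0}c_ku_kv_k,\qquad \sum_{k>M}c_k|u_kv_k|\lesssim1/M .
\]

Let $U_i$ be the second coordinate of $Z_i$, multiplied by $\varphi(X_i)$ under (M2). Given $k_i=k$, it has mean $u_k$ and second moment $\lesssim\alpha^{-2}$. Let $\wh u_k$ be the average of $\ind\{k_i=k\}U_i/\pi_k$ over one half of the individuals. Define $\wh v_k$ likewise from $\psi$, the third coordinate and the other half. Both are unbiased. Since each individual contributes to a single index, for all reals $z_k$,
\[
\mathrm{Var}\Big(\sum_{k\le M}z_k\wh u_k\Big)\lesssim\frac1{N\alpha^2}\sum_{k\le M}\frac{z_k^2}{\pi_k},
\]
and similarly for $\wh v$. Write $\wh u_k\wh v_k-u_kv_k=(\wh u_k-u_k)\wh v_k+u_k(\wh v_k-v_k)$ and condition on $\wh v$. This gives
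\[
\mathrm{Var}\Big(\sum_{k\le M}c_k\wh u_k\wh v_k\Big)\lesssim\frac1{N\alpha^2}\sum_{k\le M}\frac{c_k^2}{\pi_k}\Big(u_k^2+v_k^2+\frac1{\pi_kN\alpha^2}\Big)\lesssim\frac1{N\alpha^2}+\frac{M^2}{(N\alpha^2)^2},
\]
because $c_k^2/\pi_k\lesssim1$ and $c_k^2/\pi_k^2\lesssim k+1$. Choose $M=\lceil\sqrt{N\alpha^2}\,\rceil$.\hfill$\square$

\subsection{Technical lemmas}

Lemma \ref{lem:contrast} describes the pairwise contrast. Lemmas \ref{lem:moment} and \ref{lem:pilot} analyse the pilot. Lemma \ref{lem:info} is a standard contraction bound in the spirit of \cite{DJW18}.

\begin{lem}\label{lem:contrast}
On $\cP_3$, let $w:\R^d\to\{0,1\}$ satisfy $\P(w(X)=0)\le1/(8B^2)$. Then $\nabla\cL_w(\beta)=0$, and $\cc I\preceq\nabla^2\cL_w(\theta)\preceq\CC I$ for $\|\theta\|\le B$.
\end{lem}
\begin{proof}
We have $\P(\delta_1=1,Y_1<Y_2|X_1,X_2)=e^{\beta^\top X_1}J$, where $J=\int_0^1\oH(t|X_1)\oH(t|X_2)d\Lambda_0(t)$ is symmetric in $(X_1,X_2)$. Put $X_\pm=(X_2\pm X_1)/2$. Averaging over the exchange of the two records gives
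\[
\cL_w(\theta)=\E\big[J\,w(X_1)w(X_2)\,e^{\beta^\top X_+}\cosh\big((\theta-\beta)^\top X_-\big)\big].
\]
The gradient vanishes at $\beta$. The upper bound on the Hessian follows from $J\le B$ and the sub-Gaussian condition.

For the lower bound, fix a unit vector $u$. By Chebyshev's inequality and the bound on the density of $u^\top X$, the event
\[
E=\{w(X_1)w(X_2)=1,\ \beta^\top X_+\ge-\CC,\ |u^\top X_-|\ge\cc\}
\]
has probability at least $1-1/(2B^2)$ for suitable constants. Moreover $BJ\ge\oH(1|X_1)\oH(1|X_2)$, and this product lies in $[0,1]$ and has mean at least $B^{-2}$. Hence $u^\top\nabla^2\cL_w(\theta)u\gtrsim\E[J\ind_E]\ge1/(2B^3)$.
\end{proof}

\begin{lem}\label{lem:moment}
For measures $\mu,\nu$ of the form \eqref{eq:mix}, $\|f_\mu-f_\nu\|_2\asymp\rho(\mu,\nu)$.
\end{lem}
\begin{proof}
List the atoms of both measures as $\theta_1,\dots,\theta_{2K+2}$, with repetitions if needed. Let $V$ be a subspace that contains them, with $1\le\dim V\le2K+2$. For a unit vector $u\in V$, the function $y_u(t)=\int e^{t\theta^\top u}d(\mu-\nu)(\theta)$ satisfies
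\[
\prod_{k=1}^{2K+2}(\partial_t-\theta_k^\top u)\,y_u=0,\qquad y_u^{(j)}(0)=\langle m_j(\mu-\nu),u^{\otimes j}\rangle .
\]
This equation is monic with bounded coefficients, so Gr\"onwall's lemma gives $|y_u(t)|\lesssim e^{\CC t}\rho(\mu,\nu)$ for $t\ge0$. If $\Pi_Vx=tu$, then $|f_\mu(x)-f_\nu(x)|\le|y_u(t)|$. Since $\E e^{2\CC\|\Pi_VX\|}\lesssim1$, the upper bound follows.

For a solution $y$ of such an equation, the integral $\int_0^{1/D}y(t)^2t^{\dim V-1}dt$ is continuous in the coefficients and the initial values, and positive when the initial values are not all zero. By compactness and homogeneity, it is $\gtrsim\sum_{j\le2K+1}y^{(j)}(0)^2$. For $t\le1/D$ the exponents in $f_\mu$ and $f_\nu$ are bounded, so $|f_\mu(x)-f_\nu(x)|\gtrsim|y_u(t)|$. The lower bound on the density of $\Pi_VX$ and polar coordinates now give
\[
\|f_\mu-f_\nu\|_2^2\gtrsim\sum_{j\le2K+1}\int\langle m_j(\mu-\nu),u^{\otimes j}\rangle^2du,
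\]
where $u$ is uniform on the unit sphere of $V$. Each integral is a squared norm on the symmetric tensors of order $j$ over $V$. This space has bounded dimension, so the sum is $\gtrsim\rho(\mu,\nu)^2$.
\end{proof}

\begin{lem}\label{lem:pilot}
On any subclass of $\cP_2$, the error $\wh\rho:=\rho(\wh\mu,\mu)$ satisfies $\E\wh\rho^{\,2}\lesssim d/n$.
\end{lem}
\begin{proof}
Let $\varepsilon=\sqrt{d/n}$ and $k=d\wedge(2K+2)$. For each $\nu\in\mathcal M$ we can write $m_j(\nu-\mu)=U^{\otimes j}t_j$. Here $U$ is a $d\times k$ matrix with orthonormal columns, and the $t_j$ are tensors over $\R^k$ with $\sum_j\|t_j\|^2=\rho(\nu,\mu)^2$. Suppose $\rho(\nu,\mu)\le s\varepsilon$, with $s\ge1$. Moving $U$ by $\cc/s$ and $(t_j)_j$ by $\cc\varepsilon$ moves $(U^{\otimes j}t_j)_j$ by less than $\varepsilon/2$. Covering the ranges of $U$ and $(t_j)_j$ at these scales shows that at most $(\CC s)^{\CC d}$ elements of $\mathcal N$ lie within $s\varepsilon$ of $\mu$. In particular $\mathcal N$ is finite.

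Choose $\mu^*\in\mathcal N$ with $\rho(\mu^*,\mu)\le\varepsilon$. Let $\rho(\nu,\mu)\ge s\varepsilon$, where $s$ exceeds a large constant. The variable $(S-f_\nu(X))^2-(S-f_{\mu^*}(X))^2$ is bounded by $1$. By Lemma \ref{lem:moment}, its mean is
\[
\|f_\nu-f_\mu\|_2^2-\|f_{\mu^*}-f_\mu\|_2^2\gtrsim\rho(\nu,\mu)^2,
\]
and its second moment is at most $4\|f_\nu-f_{\mu^*}\|_2^2\lesssim\rho(\nu,\mu)^2$. Bernstein's inequality gives $\P(\wh\mu=\nu)\le e^{-\cc ds^2}$. Hence, for $s$ above a constant,
\[
\P\big(s\varepsilon\le\wh\rho<(s+1)\varepsilon\big)\le(\CC s)^{\CC d}e^{-\cc ds^2}\le e^{-\cc s^2/2}.
\]
Summing over the integers $s$ proves the claim.
\end{proof}

\noindent We write $\M_P$ for the law of $(\Omega,Z_1,\dots,Z_n)$ under $P$.

\begin{lem}\label{lem:info}
(a) Let $Q$ be an $\alpha$-private channel, and let $(P_v,P_v')$ be pairs of input laws with a random index $v$. Then
\[
\E_v\KL(QP_v\|QP_v')\lesssim\alpha^2\sup_{|f|\le1}\E_v(P_vf-P_v'f)^2 .
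\]
(b) Let $O$ be the public part of one record, and $P_O$ its law. For every mechanism satisfying \eqref{eq:ldp},
\[
\KL(\M_P\|\M_{P'})\lesssim n\,\KL(P_O\|P'_O)+n\alpha^2\,\E_P\|P(\cdot|O)-P'(\cdot|O)\|_{TV}^2 .
\]
\end{lem}
\begin{proof}
Fix an input $w_0$, and let $q_z(w)\in[e^{-\alpha},e^\alpha]$ be the density of $Q(\cdot|w)$ with respect to $Q(\cdot|w_0)$. Bounding $\KL$ by the $\chi^2$ divergence gives
\[
\KL(QP_v\|QP_v')\le e^\alpha\int\big(P_v(q_z-1)-P'_v(q_z-1)\big)^2Q(dz|w_0).
\]
Since $|q_z-1|\le2\alpha$, (a) follows from Fubini's theorem. Given $\Omega,Z_1,\dots,Z_{i-1}$, the private part $W_i$ has law $P(\cdot|O_i)$. The chain rule and (a), applied to a single pair, give (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\subsubsection{Risk analysis for $\wh\beta$}

The estimator is bounded, so we may assume $n\ge\CC d$ for a large constant. We condition on $I_1$ and write $\E_2$ for the conditional expectation. Since $m_0(\mu)=A$, $m_1(\mu)=m$ and $m_2(\mu)=\kappa mm^\top$, and all parameters are bounded,
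\begin{equation}\label{eq:pilot}
|\wh A-A|+\|\wh m-m\|+|\wh\kappa-\kappa|\,\wh r^{\,2}\lesssim\wh\rho .
\end{equation}
Let $\zeta(r)=r/\sqrt{1+n\alpha^2+nr^4}$. We shall prove that, when $\wh r>0$,
\begin{equation}\label{eq:goal}
\wh r^{\,2}\,\E_2(\wt\kappa-\kappa)^2\lesssim\wh\rho^{\,2}+\zeta(\wh r)^2 .
\end{equation}
This implies (i). Indeed, $\|\wh\beta-\beta\|\le\wh r|\wt\kappa-\kappa|+B\wh\rho$, where the first term is absent if $\wh r=0$. Differentiation shows that $|\zeta'|\le1$, so $\zeta(\wh r)\le\zeta(L\|\beta\|)+\wh\rho\lesssim\zeta(\|\beta\|)+\wh\rho$. Lemma \ref{lem:pilot} then concludes.

\medskip\noindent\textbf{Part 1}: we expand the error of the pilot. Write $F(t)=\exp(-e^t)$ and
\[
\Psi_\kappa(s)=\exp\big(-(e^{\kappa s}-1)/\kappa\big)=e^{1/\kappa}F(\kappa s-\log\kappa),
\]
so that $f_\mu(x)=e^{-A}\Psi_\kappa(m^\top x)$. The derivatives of $F$ decay at least exponentially at $\pm\infty$. Hence $\partial_s^2\Psi_\kappa$ and $\partial_\kappa\partial_s^3\Psi_\kappa$ are bounded for $\kappa\in[1/B,B]$ and $s\in\R$. We have $\Psi_\kappa(0)=1$, $\Psi_\kappa'(0)=-1$ and $\Psi_\kappa''(0)=1-\kappa$. The function $\chi_\kappa(s)=\Psi_\kappa(s)-1+s$ therefore satisfies
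\[
|\chi_\kappa(s)|\lesssim s^2,\qquad|\partial_s\chi_\kappa(s)|\lesssim|s|,\qquad|\partial_\kappa\chi_\kappa(s)+s^2/2|\lesssim|s|^3 .
\]
Up to an affine function of $x$, the difference $f_\mu(x)-f_{\wh\mu}(x)$ equals
\[
e^{-A}\big[\chi_\kappa(m^\top x)-\chi_\kappa(\wh m^\top x)\big]+(e^{-A}-e^{-\wh A})\chi_\kappa(\wh m^\top x)+e^{-\wh A}\big[\chi_\kappa(\wh m^\top x)-\chi_{\wh\kappa}(\wh m^\top x)\big].
\]
Put $p(x)=(\wh m^\top x/\wh r)^2$ and $\xi=-e^{-\wh A}(\kappa-\wh\kappa)\wh r^{\,2}/2$. By \eqref{eq:pilot} and the sub-Gaussian condition, the first two terms have $L^2$ norms $\lesssim\wh\rho(\wh r+\wh\rho)$ and $\lesssim\wh\rho\,\wh r^{\,2}$. The third is $\xi p(x)$, up to an error of norm $\lesssim|\kappa-\wh\kappa|\wh r^{\,3}\lesssim\wh\rho\,\wh r$. Thus
\begin{equation}\label{eq:expand}
f_\mu-f_{\wh\mu}=\text{affine function}+\xi p+\mathrm{rem},\qquad\|\mathrm{rem}\|_2\lesssim\wh\rho(\wh r+\wh\rho).
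\end{equation}

\medskip\noindent\textbf{Part 2}: let $\wh r^{\,2}\ge\alpha$. Let $z$ be the residual of $(p(X_i))_{i\in I_2}$ after regression on $(1,X_i)$. We first show that the event $E=\{\|z\|^2\ge\cc n\}$ fails with probability $\lesssim1/n$.

Consider $p_{a,v}(x)=p(x)-a-v^\top x$. It depends only on $\Pi_Vx$, where $V=\mathrm{span}(\wh m,v)$, and it is a monic quadratic on each line parallel to $\wh m$. On such a line, the set $\{|p_{a,v}|<\eta\}$ has length at most $4\sqrt\eta$. For a small constant $\eta$, this set covers at most half of the ball of radius $1/D$ in $V$. So $\P(|p_{a,v}(X)|\ge\eta)\ge\cc_1$ for a constant $\cc_1>0$ and all $a,v$.

The sets $\{\pm p_{a,v}\ge\eta\}$ are half-spaces in $(p(x),x)\in\R^{d+1}$, a class of VC dimension at most $d+2$. Since $n\ge\CC d$, the Vapnik--Chervonenkis inequality shows that all their empirical frequencies are within $\cc_1/4$ of their probabilities, except with probability $\lesssim e^{-\cc n}$. In that case $\|z\|^2=\min_{a,v}\sum_ip_{a,v}(X_i)^2\ge\cc_1\eta^2|I_2|/2$, as claimed.

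On $E$, the expansion \eqref{eq:expand} gives
\[
\wh\xi-\xi=\|z\|^{-2}\sum_{i\in I_2}z_i\big(S_i-f_\mu(X_i)+\mathrm{rem}(X_i)\big).
\]
Given the covariates, the terms $S_i-f_\mu(X_i)$ are independent, centred and bounded. With the Cauchy--Schwarz inequality for the remainder, we obtain
\[
\E_2[(\wh\xi-\xi)^2\ind_E]\lesssim\frac1n+\wh\rho^{\,2}(\wh r+\wh\rho)^2 .
\]
The variance term is $1/n$, whereas the pilot alone would give $d/n$. Now $\kappa=\wh\kappa-2e^{\wh A}\xi/\wh r^{\,2}$, and both $\wt\kappa$ and $\wh r$ are bounded. Hence
\[
\wh r^{\,2}\,\E_2(\wt\kappa-\kappa)^2\lesssim\wh r^{\,2}\wedge\Big(\frac1{n\wh r^{\,2}}+\wh\rho^{\,2}+\frac{\wh\rho^{\,4}}{\wh r^{\,2}}\Big)\lesssim\wh\rho^{\,2}+\frac{\wh r^{\,2}}{1+n\wh r^{\,4}},
\]
where we used $\wh r^{\,2}\wedge(\wh\rho^{\,4}/\wh r^{\,2})\le\wh\rho^{\,2}$. As $\wh r^{\,4}\ge\alpha^2$, this is \eqref{eq:goal}.

\medskip\noindent\textbf{Part 3}: let $\wh r^{\,2}<\alpha$, and put $R^*=R\vee(|I_2|/2B)$. Replacing $\wt\delta_i$ by $\delta_i$ changes $\wt L_C$ by a conditionally centred sum with variance $\lesssim1/(n\alpha^2)$. On $\cP_1$, $C$ is independent of $T$, so the process that counts the censorings has compensator $\int R\,d\Lambda_C$. After the replacement, $\wt L_C$ is thus the sum of $\int_0^1(R/R^*)d\Lambda_C$ and a martingale term with variance $\E\int_0^1R/(R^*)^2d\Lambda_C\lesssim1/n$. The first integral lies in $[0,L_C]$. It equals $L_C$ unless $R(1)<|I_2|/2B$, which has probability $\lesssim1/n$ by $(\mathcal H.2)$.

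Therefore $\E(\wt L_C-L_C)^2\lesssim1/(n\alpha^2)$. Since $\kappa=1/(A-L_C)$ and $\wt\kappa$ is bounded, $\E_2(\wt\kappa-\kappa)^2\lesssim\wh\rho^{\,2}+1/(1+n\alpha^2)$. As $\alpha^2>\wh r^{\,4}$, this gives \eqref{eq:goal} and proves (i).

\subsubsection{Risk analysis for the gradient descent}

Put $M_0=4B^2$. For $\|\theta\|\le B$, let
\[
w_\theta(x)=\ind\{|\theta^\top x|\le M_0,\ \|x\|\le M_0\sqrt d\},\qquad\varphi=w_\theta e^{-\theta^\top x/2},\qquad\psi=w_\theta e^{\theta^\top x/2}.
\]
Define the vector $G(\theta)=\frac12\{\cB(\varphi,x\psi)-\cB(x\varphi,\psi)\}$. It is the gradient of $\cL_w$ at $\theta$ for the fixed weight $w=w_\theta$. By Chebyshev's inequality, Lemma \ref{lem:contrast} applies to this weight. So $G(\theta)=H_\theta(\theta-\beta)$ for a symmetric matrix with $\cc I\preceq H_\theta\preceq\CC I$, and there are constants $\eta>0$ and $q\in(0,1)$ such that
\begin{equation}\label{eq:contract}
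\|\theta-\eta G(\theta)-\beta\|\le q\|\theta-\beta\| .
\end{equation}

For (ii), apply Lemma \ref{lem:form} along an orthonormal basis of $V$, always with the same $N$ individuals. This gives an estimator $\wh G$ of $\Pi_VG(\theta)$ with mean squared error $\lesssim\sigma^2/(1+N\alpha^2)$, where $\sigma^2=\dim V$.

For (iii), take $V=\R^d$ and use Kashin's representation \cite{LV10}. It provides a $d\times2d$ matrix $U$ with $UU^\top=I_d$ and a measurable map $y:\R^d\to\R^{2d}$ such that
\begin{equation}\label{eq:kashin}
x=Uy(x),\qquad\max_j|y_j(x)|\lesssim\|x\|/\sqrt d .
\end{equation}
The $4d$ forms $\cB(\varphi,y_j\psi)$ and $\cB(y_j\varphi,\psi)$ have bounded arguments. Assign $\lfloor N/4d\rfloor$ individuals to each of them. Lemma \ref{lem:form} gives the same error bound for $\wh G$, with $\sigma^2=d^2$.

Start from $\theta=0$ and iterate $\theta^+=\Pi_\Theta(\theta-\eta\wh G)$, where $\Theta=\{\theta\in V:\|\theta\|\le B\}$. Since $\Pi_V\beta\in\Theta$, inequality \eqref{eq:contract} gives
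\[
\|\theta^+-\beta\|\le q\|\theta-\beta\|+\eta\|\wh G-\Pi_VG(\theta)\|+\dist(\beta,V).
\]
Number the steps $l=l_0,\dots,1,0$, with $l_0=\lceil\log n/\log(1/q)\rceil$, and use $\lfloor(1-q)q^ln\rfloor$ new individuals at step $l$. The mean squared error of $\wh G$ at that step is $\lesssim q^{-l}\sigma^2/(1+n\alpha^2)$. By Minkowski's inequality, the final root mean squared error is
\[
\lesssim\frac1n+\sum_{l\ge0}q^l\Big(\frac{q^{-l/2}\sigma}{\sqrt{1+n\alpha^2}}+\dist(\beta,V)\Big).
\]
This proves (ii) and (iii), the case $V=\{0\}$ being trivial.\hfill$\square$

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:local}}

\subsubsection{Upper bounds}

The estimator $0$ has bounded risk. Parts (ii) and (iii) of Theorem \ref{thm:upper}, with $V=\R^d$, give the last two columns and the bound $d/(n\alpha^2)$ in the first. Part (i) covers $\cP_1(r)$. It also covers $\cP_1$, because
\[
\frac{r^2}{1+n\alpha^2+nr^4}\le\frac1{2\sqrt{n(1+n\alpha^2)}}\le\frac1{n\alpha+\sqrt n}.
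\]
On $\cP_0$ we know that $L_C=1$, and $\wh m/\clip(\wh A-1)$ is within $\CC\wh\rho$ of $\beta$. Its risk is $\lesssim d/n$ by Lemma \ref{lem:pilot}.

On $\cP_2$, let $V$ be the span of the atoms of $\wh\mu$. If $\beta\notin V$, let $u$ be the unit vector along $\beta-\Pi_V\beta$. Then $u^\top m_2(\wh\mu)u=0$, so
\[
L\,\dist(\beta,V)^2\le u^\top m_2(\mu)u=u^\top m_2(\mu-\wh\mu)u\le\wh\rho .
\]
We have $\E\wh\rho\lesssim\sqrt{d/n}$ and $\dim V\le K+1$. Theorem \ref{thm:upper}(ii), applied on $I_2$, gives the risk bound $\sqrt{d/n}+1/(n\alpha^2)$.

On $\cP_2(\Delta)$, we may assume $\alpha>0$. The pilot has two atoms $\wh\theta_1,\wh\theta_2$ at distance at least $\Delta$. Let $u_j$ be a unit vector with $\langle\beta-\wh\theta_j,u_j\rangle=\|\beta-\wh\theta_j\|$. The cubic polynomial
\[
\theta\mapsto\langle\theta-\gamma_1,\beta-\gamma_1\rangle\langle\theta-\wh\theta_1,u_1\rangle\langle\theta-\wh\theta_2,u_2\rangle
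\]
has coefficient tensors of bounded norm. Integrating it against $\mu-\wh\mu$ gives $L\Delta^2\|\beta-\wh\theta_1\|\|\beta-\wh\theta_2\|\lesssim\wh\rho$. One atom is at distance at least $\Delta/2$ from $\beta$, so the other is within $\CC\wh\rho$ of $\beta$.

Let $w=\ind\{|\wh\theta_1^\top x|\vee|\wh\theta_2^\top x|\le M_0\}$. If $\wh\rho$ is below a small constant, Lemma \ref{lem:contrast} shows that $\cL_w$ is smaller at the near atom by a constant margin. Estimate both values on disjoint pairs of $I_2$, as in Lemma \ref{lem:form}, and return the atom with the smaller estimate. The summands are bounded by $\CC/\alpha$, so by Hoeffding's inequality the far atom is chosen with probability $\lesssim e^{-\cc n\alpha^2}$. Finally, $\wh\rho$ exceeds the small constant with probability $\lesssim d/n$. This proves the upper bound of Theorem \ref{thm:local}(ii).

\subsubsection{Lower bounds}\label{sec:lower}

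We use two classical reductions; see \cite[Chapter 2]{Tsy09}.
\begin{itemize}
\item[(R1)] Two laws with coefficients $\beta,\beta'$ force a risk of at least $\|\beta-\beta'\|^2e^{-\KL(\M_P\|\M_{P'})}/16$.
\item[(R2)] Let laws indexed by $v\in\{\pm1\}^d$ have coefficients $\theta_0+sv/\sqrt d$, and let $v^j$ be $v$ with coordinate $j$ flipped. The risk is at least $s^2/4$ if $\max_v\KL(\M_v\|\M_*)\le d/8$ for some law $\M_*$, or if $\max_vd^{-1}\sum_j\KL(\M_v\|\M_{v^j})\le1/2$.
\end{itemize}
The second case of (R2) is Assouad's lemma. In the first, take $v$ uniform. The mutual informations between the $v_j$ and the data sum to at most $d/8$, so by Pinsker's inequality a quarter of the signs are guessed wrongly on average.

We use models whose hazards $\lambda_T(x)$ and $\lambda_C(x)$ are constant in time, with $h=\lambda_T+\lambda_C\ge1$. Their coefficients have norm at most $2r_0$, and we fix $r_0\le1$ so small that $\E h(X)\le3$ in all of them. Then $(\mathcal H)$ holds, since $\P(Y=1)\ge e^{-3}$ and $\int_0^1g(t|x)^2dt\le h(x)/2$.

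The divergence between exponential laws of rates $h$ and $h'$ is at most $(h-h')^2/(hh')$. On $\{Y<1\}$ we have $\P(\delta=1|Y,X)=\lambda_T/h$, and $|\lambda_T/h-\lambda_T'/h'|\le|\lambda_T-\lambda_T'|+|h-h'|$. When only $\delta$ is private, Lemma \ref{lem:info}(b) therefore gives
\begin{equation}\label{eq:kl}
\KL(\M_P\|\M_{P'})\lesssim n\|h-h'\|_2^2+n\alpha^2\|\lambda_T-\lambda_T'\|_2^2 .
\end{equation}
Whenever we use the first case of (R2), $\M_*$ corresponds to the centre $\theta_0$, which is $0$ unless stated otherwise.

\medskip\noindent\textbf{Part 1}: known censoring. Take $\lambda_T=e^{\theta^\top x}$ and $\lambda_C=1$. Even the raw samples have divergence $\lesssim ns^2$ from the centre, so (R2) with $s^2=\cc d/n$ gives the bound $d/n$. Centres of norm $3r/2$ and $3\Delta/2$ give the same bound on $\cP_1(r)$ and $\cP_2(\Delta)$.

\medskip\noindent\textbf{Part 2}: covariate-free censoring. Fix $m$ with $\|m\|=r\le r_0$. For $\kappa\in[1,2]$, take
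\[
\lambda_T=e^{\kappa m^\top x}/\kappa,\qquad\lambda_C=2-1/\kappa,\qquad\text{so that}\qquad h=2+\int_0^{m^\top x}e^{\kappa t}dt .
\]
The coefficient is $\kappa m$. We have $\|\partial_\kappa h\|_2\lesssim r^2$ and $\|\partial_\kappa\lambda_T\|_2\lesssim1$. By \eqref{eq:kl}, the values $\kappa=1$ and $\kappa=1+(1+n\alpha^2+nr^4)^{-1/2}$ have bounded divergence. Hence (R1) gives the bound $r^2/(1+n\alpha^2+nr^4)$, which completes Theorem \ref{thm:local}(i). The choice $r^4=r_0^4(\alpha^2+1/n)/2$ gives $1/(n\alpha+\sqrt n)$ on $\cP_1$.

\medskip\noindent\textbf{Part 3}: proportional hazards censoring. Take $\lambda_T=e^{\theta^\top x}$ and $\lambda_C=e^{-\theta^\top x}$, with $\|\theta\|=s$. Then $\|h-2\|_2\lesssim s^2$, so the divergence from the centre is $\lesssim ns^4+n\alpha^2s^2$. By (R2), the risk is $\gtrsim\sqrt{d/n}\wedge d/(n\alpha^2)$.

Replacing $\theta$ by $-\theta$ exchanges $T$ and $C$, as in the lower bound of \cite{EE23}, and leaves $h$ unchanged. These two laws have divergence $\lesssim n\alpha^2s^2$, so (R1) gives $1\wedge(n\alpha^2)^{-1}$. The sum of the two bounds dominates the rate claimed for $\cP_2$. Taking $s=\Delta$ gives the term $e^{-\CC n\alpha^2}$ of Theorem \ref{thm:local}(ii).

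\medskip\noindent\textbf{Part 4}: unrestricted censoring. Take $\lambda_T=e^{\theta^\top x}$ and $\lambda_C=(2-\lambda_T)_+$, with $\|\theta\|=s$. By the sub-Gaussian condition,
\[
\|h-2\|_2^2\le\|\lambda_T-1\|_4^2\,\P(\theta^\top X>\log2)^{1/2}\lesssim s^2e^{-\cc/s^2}.
\]
Let $s^2=\cc'd/(n\alpha^2)$, which is at most $\cc'/\log(e/\alpha)$ by assumption. For a small constant $\cc'$ we have $e^{-\cc/s^2}\le\alpha^2$. The divergence from the centre is then $\lesssim n\alpha^2s^2$, and (R2) applies.

\medskip\noindent\textbf{Part 5}: the last two columns. It suffices to treat $\cP_0$, with the models of Part 1. If $(Y,\delta)$ is private, Pinsker's inequality and Lemma \ref{lem:info}(b) bound the divergence from the centre by $\CC n\alpha^2s^2$. Then (R2) gives $1\wedge d/(n\alpha^2)$.

Now let the whole record be private, and let $|f|\le1$. Given $X$, the variable $\log T$ is a shift by $-\theta^\top X$ of a variable whose density has two integrable derivatives. So $P_\theta f=\E\,\Xi(\theta^\top X,X)$, where the first two derivatives of $\Xi$ in its first argument are bounded by an absolute constant. By isotropy, $\|\nabla_\theta P_\theta f\|\lesssim1$ and $|\partial_j^2P_\theta f|\lesssim1$. For $s\le1$, Taylor's formula gives
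\[
\sum_j(P_vf-P_{v^j}f)^2\lesssim\frac{s^2}d+d\cdot\frac{s^4}{d^2}\lesssim\frac{s^2}d .
\]
Apply the chain rule, and then Lemma \ref{lem:info}(a) conditionally on the past, with $j$ uniform. We obtain $d^{-1}\sum_j\KL(\M_v\|\M_{v^j})\lesssim n\alpha^2s^2/d^2$, and (R2) gives $1\wedge d^2/(n\alpha^2)$.\hfill$\square$

\medskip\noindent For the remark on a binary covariate, let $X$ be uniform on $\{\pm1\}$. For $\beta\in[1,2]$, take $\lambda_T=e^{\beta x}/(2\sinh\beta)$ and $\lambda_C=2-\frac12\coth\beta$. Then $h=2+x/2$ for every $\beta$, so \eqref{eq:kl} and (R1) give the bound $1\wedge(n\alpha^2)^{-1}$.

\subsection{Proof of Theorem \ref{thm:ni}}

\noindent\textbf{Part 1}: a moment problem. Let $\ell\ge2$, let $\phi$ be the standard normal density, and let $p_0=\frac12\ind_{[-1,1]}$. We construct $\eta\in[\ell^{-\CC\ell},1]$ and $p_1:\R\to[0,1]$, vanishing outside $[-1,1]$, such that
\begin{equation}\label{eq:match}
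\int u\,p_1\phi=\int u\,p_0\phi,\qquad\int u\,e^zp_1\phi=\int u\,e^{(1+\eta)z}p_0\phi
\end{equation}
for all polynomials $u(z)$ of degree at most $\ell$. In this part, supremum norms are taken on $[-1,1]$.

The linear form $\mathcal T(u)=\int u\,(e^{(1+\eta)z}-e^z)p_0\phi$ satisfies $|\mathcal T(u)|\lesssim\eta\|u\|_\infty$. On polynomials of degree at most $\ell$, Markov's inequality reads $\|\partial u\|_\infty\le\ell^2\|u\|_\infty$. Hence the operator $(1+\partial)^{-\ell-1}=\sum_{j\le\ell}\binom{-\ell-1}j\partial^j$ has norm at most $\ell^{\CC\ell}$ on this space. Let $s$ be the polynomial of degree at most $\ell$ such that
\[
\int_{-1}^1u\,s\,(1-z^2)^{\ell+1}dz=\mathcal T\big((1+\partial)^{-\ell-1}u\big)\quad\text{for all such }u.
\]
Define $p_1$ on $[-1,1]$ by
\[
(p_1-p_0)\phi=(-\partial)^{\ell+1}\big[e^{-z}(1-z^2)^{\ell+1}s\big]=e^{-z}(1-\partial)^{\ell+1}\big[(1-z^2)^{\ell+1}s\big].
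\]
Integrating by parts $\ell+1$ times produces no boundary terms and proves \eqref{eq:match}.

By Markov's inequality, $|s|\ge\|s\|_\infty/2$ on an interval of length $1/(2\ell^2)$. On the middle half of this interval, $1-z^2\ge1/(8\ell^2)$. Taking $u=s$ above therefore gives $\|s\|_\infty\le\eta\ell^{\CC\ell}$. Another use of Markov's inequality gives $\|p_1-p_0\|_\infty\le\eta\ell^{\CC\ell}$. We choose $\eta$ so that this bound equals $1/2$.

\medskip\noindent\textbf{Part 2}: the lower bound. Let $\ell=\lceil4\tau\rceil$. If $2\ell>\sqrt d$, then $\log d\lesssim\log(\tau\wedge d)$, and the bound $\cR^{\mathrm{NI}}(\cP_3)\gtrsim d^{-\tau}$ from Theorem \ref{thm:main} suffices. Assume now that $2\ell\le\sqrt d$.

Let $v$ be a unit vector and $z=v^\top X$. For $(b,p)$ equal to $(1+\eta,p_0)$ or $(1,p_1)$, define laws $P_v$ and $P_v'$ respectively, as follows. The hazard of $T$ is $\frac18e^{bz}\ind\{t>1/2\}$. With probability $1-p(z)$, the censoring time is uniform on $(0,1/2)$. Otherwise it exceeds $1/2$ and has hazard $1-\frac18e^{bz}$ from then on, which is positive because $|z|\le1$ and $b\le2$. Both laws belong to $\cP_3$, since $L=1/16$, $\P(Y=1)\ge1/5$ and $g\le2$. Their coefficients are at distance $\eta$.

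Let $\nu$ be Lebesgue measure on $[0,1)\times\{0,1\}$ plus a unit mass at $(1,0)$. The conditional density of $(Y,\delta)$ with respect to $\nu$ is bounded. It is a linear combination of $1$, $p(z)$ and $e^{bz}p(z)$, with coefficients that depend on $(y,\delta)$ only. Let $\mathcal D_v$ be the difference of the densities of $P_v$ and $P_v'$, seen in $L^2(\nu\otimes\P_X)$. By \eqref{eq:match}, its expansion in the normalized Hermite polynomials $\mathrm h_j(v^\top x)$ has no term of degree at most $\ell$. Since $\E[\mathrm h_i(v^\top X)\mathrm h_j(\bar v^\top X)]=(v^\top\bar v)^j\ind\{i=j\}$, we have $|\langle\mathcal D_v,\mathcal D_{\bar v}\rangle|\lesssim|v^\top\bar v|^\ell$.

Let $v,\bar v$ be independent and uniform on the sphere. For $|f|\le1$, the Cauchy--Schwarz inequality gives
\[
\E_v(P_vf-P_v'f)^2=\big\langle\E_v\mathcal D_v^{\otimes2},f^{\otimes2}\big\rangle\lesssim\big(\E(v^\top\bar v)^{2\ell}\big)^{1/2}\le(2\ell/d)^{\ell/2}\le d^{-\tau}.
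\]
For a non-interactive mechanism, the releases are independent given the seed, and the channels do not depend on $v$. Lemma \ref{lem:info}(a) yields $\E_v\KL(\M_{P_v}\|\M_{P_v'})\lesssim n\alpha^2d^{-\tau}=1$. Some $v$ thus has bounded divergence, and (R1) gives a risk $\gtrsim\eta^2\ge e^{-\CC\tau\log\tau}$. Here $\tau\le d$, so this is the stated bound.

\medskip\noindent\textbf{Part 3}: the upper bound on $\cP_3$. Let $w=\ind\{\|x\|\le M_0\sqrt d\}$. In $\cL_w$, replace both exponentials by their Taylor polynomials of degree $\ell\ge1$. We have $|\cB(\varphi,\psi)|\le\|\varphi\|_1\|\psi\|_1$ and, for $\|\theta\|\le B$,
\[
\sum_{j>\ell}\frac{\E|\theta^\top X|^j}{j!}\le\sum_{j>\ell}(\CC/\sqrt j)^j\lesssim\ell^{-\ell/4}.
\]
So the replacement changes $\cL_w$ by $\lesssim\ell^{-\ell/4}$, uniformly on the ball.

The new contrast is a combination of at most $(d+1)^{2\ell}$ forms $\cB(wx^I,wx^J)$, where $x^I$ and $x^J$ are monomials of degree at most $\ell$. Its coefficients are at most $B^{2\ell}$ in absolute value. The arguments of these forms do not depend on $\theta$ and are bounded by $(M_0\sqrt d)^\ell$. Divide the individuals evenly among the forms and apply (M3), which needs no interaction. By Lemma \ref{lem:form}, we obtain $\wh\cL$ such that, for a constant $\CC_1$,
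\[
\E\sup_{\|\theta\|\le B}|\wh\cL(\theta)-\cL_w(\theta)|\lesssim\ell^{-\ell/4}+d^{\,\CC_1\ell-\tau/2}.
\]
By Lemma \ref{lem:contrast}, the same bound holds for the risk of a minimizer of $\wh\cL$ on the ball. The choice $\ell=\lfloor\tau/4\CC_1\rfloor$ proves the claim when $\tau_0$ is large enough.

\medskip\noindent\textbf{Part 4}: the upper bound on $\cP_1$. We may assume $n\alpha^2\ge\CC d^2$. Keep the same $w$, and put $\bar X=(1,X)$ and $\vartheta=(\log L,\beta)$. With $F(t)=\exp(-e^t)$,
\[
e^{L_C}\,\E[w(X)S\bar X]=\Phi(\vartheta):=\E[w(X)F(\vartheta^\top\bar X)\bar X],
\]
and the map $\Phi$ is known. For a unit vector $u$, $\E(u^\top\bar X)^2=1$ and $\E(u^\top\bar X)^4\le3$. For a large constant, the event $\{w(X)=0\}\cup\{|\vartheta^\top\bar X|>\CC\}$ has probability at most $1/12$, so it carries at most half of $\E(u^\top\bar X)^2$. Hence $\nabla\Phi\preceq-\cc I$ on the convex parameter set, and $\|\vartheta-\vartheta'\|\lesssim\|\Phi(\vartheta)-\Phi(\vartheta')\|$. Also $\|\E[w(X)S\bar X]\|\le1$ and $0\le L_C\le\log B$. By a minimum distance fit, it suffices to estimate these two quantities. We use three groups of comparable sizes.

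In the first group, each individual adds Laplace noise to one of the $2d+1$ bounded variables $w(X)S$ and $w(X)Sy_j(X)$, with $y$ from \eqref{eq:kashin}. This estimates $\E[w(X)S\bar X]$ with mean squared error $\lesssim d^2/(n\alpha^2)$.

For $L_C$, cut $[0,1)$ into $J$ equal intervals $E_j$ with left ends $t_j$. We have $L_C=\int_{[0,1)}\P(Y\in dt,\delta=0)/\P(Y\ge t)$, so $(\mathcal H.2)$ and $(\mathcal H.3)$ give
\[
0\le L_C-\sum_j\frac{\P(Y\in E_j,\delta=0)}{\P(Y\ge t_j)}\le B^2\sum_j\P(Y\in E_j)^2\le\frac{B^3}J .
\]
The second and third groups release $(\ind\{Y\in E_j,\delta=0\})_j$ and $(\ind\{Y\in E_j\})_j$ respectively, with Laplace noise of scale $2/\alpha$ on each coordinate. We estimate the numerators from the second group. We estimate the denominators by partial sums from the third group, and clip them. Each denominator has mean squared error $\lesssim J/(n\alpha^2)$, and the true numerators sum to at most $1$. Given the denominators, the estimated sum has variance $\lesssim J/(n\alpha^2)$. The total mean squared error is therefore $\lesssim J^{-2}+J/(n\alpha^2)$, and projection on $[0,\log B]$ does not increase it. The choice $J=\lceil(n\alpha^2)^{1/3}\rceil$ ends the proof.\hfill$\square$

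\end{document}
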